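\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\def\p{\partial}
\def\eps{\varepsilon}
\def\d{\mathrm{d}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\sR{\mathbb{R}}
\def\one{\mathbf{1}}

\begin{document}

\title{Symmetric Jacobians and Dynamic Potential Games\\ without Bounded or Continuous Second Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Guo and Zhang proved that a dynamic game with convex policy classes is a potential game if the second-order linear derivatives of its value functions exist and satisfy three conditions: boundedness, continuity and symmetry. We prove that the first two can be deleted. Once these derivatives exist, the game is a potential game if and only if its Jacobian is symmetric almost everywhere on each two-player square of policies. The potential function is given by a telescoping sum, as the usual radial integral may fail. The same two conditions can be deleted from the bound of Guo, Li and Zhang on the parameter of an $\alpha$-potential game. We then determine how far the existence of the diagonal entries of the Jacobian can be relaxed. Suppose that the value functions are continuous along unilateral deviations, that the off-diagonal entries exist, and that each player's marginal cost has a uniform modulus of continuity $\omega$ in her own policy. For $\omega$ with mild monotonicity properties, symmetry guarantees a potential function for all such games if and only if $\int_0^1 (t\omega(t))^{-1/2}\d t=\infty$. For $\omega(t)\asymp t\log^\gamma(1/t)$, this means $\gamma\le 2$.

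\section{Introduction}

Nash equilibria of $N$-player dynamic games are hard to construct, particularly when the players are heterogeneous. Potential games, introduced in \cite{MS}, are an important exception. In such a game a single function records the effect of every unilateral deviation, and each of its minimizers is an equilibrium. This structure also underlies convergence guarantees for multi-agent learning (see e.g., \cite{LOPP}).

The standard test for a potential function is the symmetry of the game's Jacobian. It was established in \cite{MS} for static games with twice continuously differentiable costs. Guo and Zhang \cite[Theorem 4.3]{GZ} extended it to dynamic games with arbitrary convex policy classes, using linear derivatives with respect to policies. These derivatives are taken along unilateral deviations and need no topology on the policy classes. The theorem, however, also assumes that the second derivatives are bounded and continuous when several players move at once.

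Such regularity persists in later work. The quantitative version of the test \cite[Theorem 2.4]{GLZ} bounds the distance to a potential game by the asymmetry of the Jacobian, under the same two conditions. The results for network games in \cite{RJPKT} and for distributed games in \cite{GWZ} assume twice continuously differentiable costs, and those in \cite{HSPK,PZ} concern quadratic costs. There is a reason for caution: a planar vector field can have all its partial derivatives, and zero curl, at every point without being a gradient. This leaves open how much regularity the test actually needs.

\paragraph{Our work.}
This paper answers the question in the framework of \cite{GZ}.
\begin{itemize}
\item We prove that, for convex policy classes, the existence and symmetry of the second-order linear derivatives imply that the game is a dynamic potential game (Theorem \ref{thm:linear}). Symmetry is needed only almost everywhere on two-player squares of policies, and in this form it is also necessary. The radial formula of \cite{GZ} for the potential function can fail in this generality (Example \ref{ex:radial}), and we use a telescoping sum instead.

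\item The characterization holds for star-shaped policy classes, whenever the value functions are continuous and the marginal costs are pointwise Lipschitz along unilateral segments. If the asymmetry is integrable, we obtain an exact decomposition of each value function (Theorem \ref{thm:main}). As a consequence, the bound on $\alpha$ in \cite{GLZ} also holds without the boundedness and continuity conditions (Theorem \ref{thm:linear}).

\item We show that the Lipschitz condition in a player's own policy can be replaced by a uniform modulus of continuity $\omega$, in the sense of Definition \ref{def:modulus}, precisely when $\int_0^1(t\omega(t))^{-1/2}\d t=\infty$ (Theorem \ref{thm:sharp}). Thus the diagonal entries of the Jacobian need not exist. Yet some control of this kind is indispensable, although these entries do not appear in the symmetry condition.
\end{itemize}

\paragraph{Our approach.}
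The proofs in \cite{GZ,GLZ} differentiate under an integral along which all players move together. In our setting a value function may be discontinuous along such a path. We work instead with the four-step cycles of \cite{MS}, and prove a Green formula for them by Baire category.

For pointwise Lipschitz marginal costs, we adapt the proof of the Looman--Menchoff theorem \cite[Chapter VI]{Saks}, following Tolstov \cite{T2} in running the category argument for separately continuous functions. Green formulas of this type are classical; see \cite{T1,Cohen,Fesq} and the survey \cite{GM}. The versions known to us require a bounded or continuous vector field, and marginal costs need be neither. We observe that the separate continuity of the value functions can serve instead.

For a general modulus, the Looman--Menchoff estimate acquires an error term that is not controlled by area. We remove it by an extremal argument over all scales (Lemma \ref{lem:gap}), which is the main new step. The matching counterexample uses a Cantor set of positive measure, an idea found in Tolstov's work on unequal mixed derivatives \cite{T3} and in \cite{Balogh}. We are not aware of an earlier occurrence of the threshold, in game theory or for Green's formula.

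\paragraph{Notation.}
A \emph{rectangle} is a set $R=[x_0,x_1]\times[y_0,y_1]$ with nonempty interior, contained in $[0,1]^2$ unless stated otherwise. It is \emph{fat} if its longer side is at most twice its shorter side. We write $|\cdot|$ for Lebesgue measure and
\[
\Box f(R)\coloneqq f(x_1,y_1)-f(x_0,y_1)-f(x_1,y_0)+f(x_0,y_0).
\]
A function of rectangles is \emph{additive} if its values add when a rectangle is cut in two. A function $g$ on $[0,1]$ is \emph{pointwise Lipschitz} if $\limsup_{t'\to t}|g(t')-g(t)|/|t'-t|<\infty$ for every $t$. Every differentiable function has this property. Derivatives at endpoints are one-sided. The theorems are proved in Section \ref{sec:proofs}.

\section{Dynamic Potential Game and Its Jacobian}

Let $\cG$ be a game with players $I_N=\{1,\dots,N\}$ and state space $\cS$. Player $i$ chooses a policy from a subset $\pi_i$ of a real vector space, and $\pi^{(N)}=\prod_{i\in I_N}\pi_i$. Her cost from the initial state $s$ under the profile $\phi=(\phi_i,\phi_{-i})$ is $V_i^s(\phi)\in\sR$. We fix $s$ and usually write $V_i$ for $V_i^s$.

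\begin{Definition}
Let $\alpha\ge0$. A map $\Phi:\pi^{(N)}\to\sR$ is an \emph{$\alpha$-potential function} if
\[
\big|(V_i-\Phi)(\phi_i',\phi_{-i})-(V_i-\Phi)(\phi)\big|\le\alpha
\qquad\forall i\in I_N,\ \phi\in\pi^{(N)},\ \phi_i'\in\pi_i.
\]
For $\alpha=0$ it is a \emph{potential function}, and $\cG$ with initial state $s$ is then a \emph{closed-loop potential game} (CLPG). The game is a \emph{Markov potential game} (MPG) if it is a CLPG for every $s\in\cS$.
\end{Definition}

We recall the derivatives of \cite[Definition 4.1]{GZ}, for convex $\pi^{(N)}$. A \emph{linear derivative} of $f:\pi^{(N)}\to\sR$ with respect to $\pi_i$ is a family of linear forms $\frac{\delta f}{\delta\phi_i}(\phi;\cdot)$ on $\operatorname{span}(\pi_i)$ such that, for all $\phi$ and $\phi_i'\in\pi_i$,
\[
\frac{\delta f}{\delta\phi_i}(\phi;\phi_i'-\phi_i)=\lim_{\eps\downarrow0}\frac{f(\phi_i+\eps(\phi_i'-\phi_i),\phi_{-i})-f(\phi)}{\eps}.
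\]
By \cite[Lemma 4.1]{GZ}, $f$ is then differentiable at every point of the segment from $\phi$ to $(\phi_i',\phi_{-i})$, with derivative $\frac{\delta f}{\delta\phi_i}(\cdot;\phi_i'-\phi_i)$. The function $f$ has \emph{second-order linear derivatives} with respect to $\pi_i\times\pi_j$ if, for $(k,l)\in\{(i,j),(j,i)\}$, it has a linear derivative with respect to $\pi_k$, and each $\frac{\delta f}{\delta\phi_k}(\cdot;\eta)$ has a linear derivative $\frac{\delta^2f}{\delta\phi_k\delta\phi_l}(\cdot;\eta,\cdot)$ with respect to $\pi_l$, bilinear in the two directions.

Theorem 4.3 of \cite{GZ} assumes that $V_i$ has second-order linear derivatives with respect to $\pi_i\times\pi_j$ for all $i,j\in I_N$, including $i=j$. It concludes that $\cG$ is a CLPG if the following hold for all $i,j$, all $z,\phi\in\pi^{(N)}$, all $\phi_i',\tilde\phi_i\in\pi_i$ and all $\phi_j''\in\pi_j$:
\begin{itemize}
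\item[(B)] $\frac{\delta^2V_i}{\delta\phi_i\delta\phi_j}(\cdot;\phi_i',\phi_j'')$ is bounded on the triangle with vertices $z$, $\phi$ and $(\tilde\phi_i,\phi_{-i})$;
\item[(C)] $[0,1]^N\ni\eps\mapsto\frac{\delta^2V_i}{\delta\phi_i\delta\phi_j}(z+\eps\cdot(\phi-z);\phi_i',\phi_j'')$ is continuous at $0$, where the product is taken player by player;
\item[(S)] $\frac{\delta^2V_i}{\delta\phi_i\delta\phi_j}(\phi;\phi_i',\phi_j'')=\frac{\delta^2V_j}{\delta\phi_j\delta\phi_i}(\phi;\phi_j'',\phi_i')$.
\end{itemize}

Our assumptions involve only two players at a time. From now on we fix $z\in\pi^{(N)}$ and suppose that each $\pi_i$ is star-shaped about $z_i$.

\begin{Definition}
For $i<j$, $\phi\in\pi^{(N)}$ and $(x,y)\in[0,1]^2$, let $\phi^{x,y}$ be obtained from $\phi$ by replacing $\phi_i$ with $z_i+x(\phi_i-z_i)$ and $\phi_j$ with $z_j+y(\phi_j-z_j)$. The corresponding \emph{section} of $\cG$ is the pair
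\[
u(x,y)=V_i(\phi^{x,y}),\qquad v(x,y)=V_j(\phi^{x,y}).
\]
Its \emph{marginal costs} are $P=\p_xu$ and $Q=\p_yv$, and its \emph{asymmetry} is $\Lambda_{ij}^\phi=\p_yP-\p_xQ$.
\end{Definition}

\begin{Definition}\label{def:modulus}
A \emph{modulus} is a continuous function $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that $\omega(t)/t$ is nonincreasing and $\omega(t)/t^\beta$ is nondecreasing for some $\beta\in(0,1)$.
\end{Definition}

The first assumption concerns the off-diagonal entries of the Jacobian.

\begin{Assumption}\label{H1}
In every section, $u$ and $v$ are continuous in each variable separately, $P$ and $Q$ exist everywhere, and the functions $P(x,\cdot)$ and $Q(\cdot,y)$ are pointwise Lipschitz for all $x,y$.
\end{Assumption}

The next two are alternative conditions on the diagonal entries.

\begin{Assumption}\label{H2}
In every section, $P(\cdot,y)$ and $Q(x,\cdot)$ are pointwise Lipschitz for all $x,y$.
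\end{Assumption}

\begin{Assumption}\label{H3}
For a given modulus $\omega$, every section admits a constant $K$ such that, for all $x,x',y,y'$,
\[
|P(x',y)-P(x,y)|\le K\omega(|x'-x|),\qquad |Q(x,y')-Q(x,y)|\le K\omega(|y'-y|).
\]
\end{Assumption}

Under (H.\ref{H1}) and either of these, $P$ and $Q$ are separately continuous. Hence they and their partial Dini derivatives are Borel measurable. By Stepanov's theorem, a pointwise Lipschitz function of one variable is differentiable almost everywhere. Fubini's theorem then shows that $\Lambda^\phi_{ij}$ is defined almost everywhere and is measurable. It is not assumed to be integrable.

\section{Characterization of Potential Game via Symmetric Jacobian}

For $\phi\in\pi^{(N)}$ and $0\le k\le N$, put $\phi^{(k)}=(\phi_1,\dots,\phi_k,z_{k+1},\dots,z_N)$. As in \cite{MS}, we let the players move one after another and define
\begin{equation}\label{eq:Phi}
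\Phi(\phi)\coloneqq\sum_{k=1}^N\big(V_k(\phi^{(k)})-V_k(\phi^{(k-1)})\big).
\end{equation}

\begin{Theorem}\label{thm:main}
Assume (H.\ref{H1}). Assume also either (H.\ref{H2}), or (H.\ref{H3}) with a modulus satisfying
\begin{equation}\label{eq:div}
\int_0^1\frac{\d t}{\sqrt{t\,\omega(t)}}=\infty.
\end{equation}
\begin{enumerate}[(1)]
\item The game $\cG$ with initial state $s$ is a CLPG if and only if $\Lambda_{ij}^\phi=0$ almost everywhere on $[0,1]^2$ for all $i<j$ and $\phi\in\pi^{(N)}$. In this case \eqref{eq:Phi} is a potential function.
\item If, in a section, the positive or the negative part of $\Lambda^\phi_{ij}$ is integrable, then $\Lambda^\phi_{ij}$ is integrable and
\begin{equation}\label{eq:green}
\Box(u-v)(R)=\iint_R\Lambda^\phi_{ij}\qquad\text{for every rectangle }R.
\end{equation}
If this applies to all sections, then with $U_i(\phi_{-i})\coloneqq(V_i-\Phi)(z_i,\phi_{-i})$,
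\begin{equation}\label{eq:decomp}
V_i(\phi)=\Phi(\phi)+U_i(\phi_{-i})+\sum_{j>i}\iint_{[0,1]^2}\Lambda_{ij}^{\phi^{(j)}}\qquad\forall i\in I_N,\ \phi\in\pi^{(N)}.
\end{equation}
\end{enumerate}
If the assumptions hold for all $s\in\cS$, then $\cG$ is an MPG if and only if the condition in (1) holds for all $s\in\cS$.
\end{Theorem}

\subsection{Linearly Differentiable Game}

We first return to the setting of \cite{GZ,GLZ}.

\begin{Theorem}\label{thm:linear}
Let $\pi^{(N)}$ be convex, and let $V_i$ have second-order linear derivatives with respect to $\pi_i\times\pi_j$ for all $i,j\in I_N$. Fix any $z\in\pi^{(N)}$, and for $\psi,\phi\in\pi^{(N)}$ put
\[
L_{ij}(\psi,\phi)\coloneqq\frac{\delta^2V_i}{\delta\phi_i\delta\phi_j}(\psi;\phi_i-z_i,\phi_j-z_j)-\frac{\delta^2V_j}{\delta\phi_j\delta\phi_i}(\psi;\phi_j-z_j,\phi_i-z_i).
\]
\begin{enumerate}[(1)]
\item The game $\cG$ with initial state $s$ is a CLPG if and only if, for all $i<j$ and $\phi\in\pi^{(N)}$, $L_{ij}(\phi^{x,y},\phi)=0$ for almost every $(x,y)$. In particular, Condition (S) alone implies that it is a CLPG with potential function \eqref{eq:Phi}.
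\item If
\begin{equation}\label{eq:alpha}
\alpha\coloneqq\sup_{i\in I_N,\ \psi,\phi\in\pi^{(N)}}\ \sum_{j\ne i}|L_{ij}(\psi,\phi)|
\end{equation}
is finite, then $\cG$ with initial state $s$ has an $\alpha$-potential function.
\end{enumerate}
\end{Theorem}

\begin{Remark}
By bilinearity, \eqref{eq:alpha} is at most four times the corresponding supremum over directions in $\pi_i$ and $\pi_j$. That is the bound obtained under (B) and (C) in \cite[Theorem 2.4]{GLZ}.

In the necessity part of (1), ``almost every'' cannot be replaced by ``every''. If two players on $[0,1]^2$ share Peano's function $xy(x^2-y^2)/(x^2+y^2)$ as their cost, then the game is a potential game and (S) fails at the origin.
\end{Remark}

The following example satisfies (S) but neither (B) nor (C). It also shows why the argument of \cite{GZ} does not extend.

\begin{Example}[Failure of the radial formula]\label{ex:radial}
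Let $\pi_1=\pi_2=[0,1]$, $z=0$ and $V_1=V_2=V$, where $V(x,y)=\exp(-x^2/y^2-y^2/x^2)$ for $xy\ne0$ and $V=0$ on the axes. This function is smooth away from the origin. Its partial derivatives of all orders exist everywhere and vanish on the axes, so (S) holds. The mixed derivative is homogeneous of degree $-2$ and not identically zero, so (B) and (C) fail. The potential function proposed in \cite{GZ} is
\[
\int_0^1\big(x\,\p_xV(rx,ry)+y\,\p_yV(rx,ry)\big)\d r.
\]
It vanishes identically by homogeneity, and so is not a potential function. Formula \eqref{eq:Phi} gives $V$.
\end{Example}

The separate continuity in (H.\ref{H1}) is automatic in Theorem \ref{thm:linear}. It cannot be dropped from Theorem \ref{thm:main}, as a variant of Looman's example (see \cite{GM}) shows.

\begin{Example}[Discontinuous value functions]
Let $F(\zeta)=\zeta^{-1}\exp(-\zeta^{-4})$ for $\zeta=x+\mathrm iy\neq0$, and $F(0)=0$. On $[-1,1]^2$ put $P=\operatorname{Im}F$, $Q=\operatorname{Re}F$, and
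\[
V_1(x,y)=\int_{-1}^xP(t,y)\,\d t,\qquad V_2(x,y)=\int_{-1}^yQ(x,t)\,\d t.
\]
All four partial derivatives of $P$ and $Q$ exist everywhere, and $\p_yP=\p_xQ$ everywhere. However, $\Box(V_1-V_2)([-1,1]^2)=-\operatorname{Im}\oint F\,\d\zeta=-2\pi$, so there is no potential function.
\end{Example}

\subsection{Critical Modulus of Marginal Costs}

Condition \eqref{eq:div} is the exact limit of the criterion.

\begin{Theorem}\label{thm:sharp}
For a modulus $\omega$, the following are equivalent:
\begin{enumerate}[(1)]
\item $\omega$ satisfies \eqref{eq:div};
\item every game that satisfies (H.\ref{H1}) and (H.\ref{H3}), and whose asymmetries vanish almost everywhere, is a CLPG.
\end{enumerate}
If \eqref{eq:div} fails, then (2) fails for a two-player game with $\pi_1=\pi_2=[0,1]$ and continuous costs, in which $\p_yP$ and $\p_xQ$ exist and agree at every point.
\end{Theorem}

\begin{Remark}
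For $\gamma>0$, the modulus $\omega(t)=t\,(2\gamma+\log^+(1/t))^\gamma$ satisfies \eqref{eq:div} if and only if $\gamma\le2$. Thus log-Lipschitz dependence of the marginal costs on the players' own policies suffices, while H\"older continuity with every exponent below $1$ does not.

The counterexample is also a continuous-time game. Take $\d X^i_t=\phi_i(t)\,\d t$ and $X_0^i=0$, with measurable policies $\phi_i:[0,1]\to[0,1]$ and terminal costs $V_i(X^1_1,X^2_1)$. For $z=0$, its sections are those of the static game.
\end{Remark}

\subsection{Distributed Game}

In the distributed game of \cite[Definition 3.1]{GZ}, player $i$ controls her own diffusion $X^i$ through a feedback of $X^i$. Her running cost $f_i(t,x,a)$ and terminal cost $g_i(x)$ depend on all states and actions, and are measurable with quadratic growth. By \cite[Theorem 3.1]{GZ}, this game is an MPG if there are measurable $F$ and $G$ such that $f_i-F$ and $g_i-G$ do not depend on $(x_i,a_i)$, for all $i$.

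\begin{Corollary}
Regard $(f_i(t,\cdot))_{i\in I_N}$, for each $t$, and $(g_i)_{i\in I_N}$ as static games in which player $i$ chooses $(x_i,a_i)$ and $x_i$, respectively. Suppose that they satisfy the assumptions of Theorem \ref{thm:main} with $z=0$, and that their asymmetries vanish almost everywhere. Then the distributed game is an MPG.
\end{Corollary}

Indeed, by Theorem \ref{thm:main} one may define $F(t,\cdot)$ and $G$ by \eqref{eq:Phi}, and these finite sums inherit measurability and quadratic growth. Compared with \cite[Theorem 3.2]{GZ}, no continuity of second derivatives and no growth bound on first derivatives is needed.

\section{Proofs of Main Results}\label{sec:proofs}

Given a modulus $\omega$ with exponent $\beta$, put $\sigma(t)=\sqrt{t\omega(t)}$. This is an increasing bijection of $[0,\infty)$, and we denote its inverse by $w$. By Definition \ref{def:modulus},
\begin{equation}\label{eq:scale}
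\sigma(\lambda t)\le\lambda\sigma(t)\quad(\lambda\ge1),\qquad \sigma(\theta t)\le\theta^{(1+\beta)/2}\sigma(t)\quad(0<\theta\le1).
\end{equation}
Fubini's theorem gives $\int_0^1w(r)r^{-2}\d r=\int_0^{w(1)}(\sigma(t)^{-1}-1)\,\d t$. Hence
\begin{equation}\label{eq:div2}
\eqref{eq:div}\iff\int_0^1\frac{w(r)}{r^2}\,\d r=\infty\iff\sum_{k\ge1}2^kw(2^{-k})=\infty.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Let $Z\subset[0,1]^2$ be closed and let $R=I\times J$ be a rectangle. The \emph{gaps} in $I$ are the connected components of the complement in $I$ of the projection of $Z\cap R$. The gaps in $J$ are defined likewise. Put
\[
\Gamma_Z(R)\coloneqq\sum\sigma(\ell)^2=\sum\ell\,\omega(\ell),
\]
where the sum runs over the lengths $\ell$ of all gaps in $I$ and in $J$.

Fix a section, and write $W=u-v$ and $\Lambda=\Lambda^\phi_{ij}$. Item (1) of the first lemma is the classical Looman--Menchoff estimate, which we prove for completeness.

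\begin{Lemma}\label{lem:LM}
Assume (H.\ref{H1}) and one of (H.\ref{H2}), (H.\ref{H3}). There are closed sets $Z_n$, $n\ge1$, covering $[0,1]^2$, such that $|\Lambda|\le2n$ almost everywhere on $Z_n$ and the following holds for every closed $Z\subset Z_n$ and every rectangle $R$ meeting $Z$.
\begin{enumerate}[(1)]
\item In the case of (H.\ref{H2}), if $R$ is fat and $R'$ is the smallest, possibly degenerate, rectangle containing $Z\cap R$, then
\[
\Big|\Box W(R')-\iint_{Z\cap R}\Lambda\Big|\le14n\,|R\setminus Z|.
\]
\item In the case of (H.\ref{H3}),
\[
\Big|\Box W(R)-\iint_{Z\cap R}\Lambda\Big|\le2n\,|R\setminus Z|+2K\,\Gamma_Z(R).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $Z_n$ consist of the points $(x,y)$ such that, for all $x',y'\in[0,1]$,
\[
|P(x,y')-P(x,y)|\le n|y'-y|,\qquad|Q(x',y)-Q(x,y)|\le n|x'-x|.
\]
In the case of (H.\ref{H2}), require also the two inequalities with $P$ and $Q$ interchanged. These sets cover the square, because a pointwise Lipschitz function on $[0,1]$ is continuous and hence bounded. The bound on $\Lambda$ is immediate. If $Z_n\ni(x_k,y_k)\to(x,y)$, then
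\[
|P(x_k,y')-P(x_k,y)|\le n|y'-y_k|+n|y-y_k|.
\]
Since $P$ is continuous in its first variable, the limit gives $|P(x,y')-P(x,y)|\le n|y'-y|$. The other inequalities pass to the limit in the same way, so $Z_n$ is closed.

Write $Z^x=\{y:(x,y)\in Z\}$, and suppose that $Z^x$ meets $[y_0,y_1]$. The restriction of $P(x,\cdot)$ to $(Z^x\cap[y_0,y_1])\cup\{y_0,y_1\}$ is then $n$-Lipschitz, and so is its extension to $[y_0,y_1]$ by linear interpolation. The derivative of the extension equals $\p_yP(x,\cdot)$ almost everywhere on $Z^x\cap[y_0,y_1]$. Therefore
\begin{equation}\label{eq:line}
\Big|P(x,y_1)-P(x,y_0)-\int_{Z^x\cap[y_0,y_1]}\p_yP(x,y)\,\d y\Big|\le n\,\big|[y_0,y_1]\setminus Z^x\big|.
\end{equation}
Moreover, as $P$ is continuous in $x$,
\begin{equation}\label{eq:ftc}
\Box u([x_0,x_1]\times[y_0,y_1])=\int_{x_0}^{x_1}\big(P(x,y_1)-P(x,y_0)\big)\d x.
\end{equation}

For Item (1), let $R=I\times J$ and $R'=[x_0,x_1]\times[y_0,y_1]$. We may assume that $R'$ is nondegenerate, since otherwise the left-hand side is zero. There are points $(x^-,y_0)$ and $(x^+,y_1)$ in $Z\cap R$. For $x\in[x_0,x_1]$, each segment of the path
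\[
(x,y_1),\ (x^+,y_1),\ (x^+,y_0),\ (x^-,y_0),\ (x,y_0)
\]
is parallel to an axis and has an endpoint in $Z$. Hence $|P(x,y_1)-P(x,y_0)|\le n(3|I|+|J|)\le7n|J|$. In \eqref{eq:ftc}, use this bound when $Z^x\cap J=\emptyset$, and \eqref{eq:line} otherwise. This yields
\[
\Big|\Box u(R')-\iint_{Z\cap R}\p_yP\Big|\le7n\,|R\setminus Z|.
\]
The same argument applies to $v$ and $\p_xQ$, and Item (1) follows.

For Item (2), let $R=I\times[y_0,y_1]$. A gap in $I$, of length $\ell$, has an endpoint $\bar x$ in the projection of $Z\cap R$, and $|P(\bar x,y_1)-P(\bar x,y_0)|\le n(y_1-y_0)$. By (H.\ref{H3}), every $x$ in this gap satisfies
\[
|P(x,y_1)-P(x,y_0)|\le n(y_1-y_0)+2K\omega(\ell).
\]
In \eqref{eq:ftc}, use this bound on the gaps and \eqref{eq:line} elsewhere. Adding the corresponding estimate for $v$ proves Item (2).
\end{proof}

The second lemma shows that, under \eqref{eq:div}, the error $\Gamma_Z$ can be discarded.

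\begin{Lemma}\label{lem:gap}
Let $\omega$ be a modulus satisfying \eqref{eq:div}, let $Z$ be closed, and let $K\ge0$. Let $\nu$ be a real-valued additive function on the subrectangles of a rectangle $B$. Suppose that $\nu(R)\le0$ whenever the interior of $R$ misses $Z$, and that $\nu(R)\le K\Gamma_Z(R)$ whenever $R$ meets $Z$. Then $\nu(R)\le0$ for all $R\subset B$.
\end{Lemma}

\begin{proof}
We weight the density $\nu(R)/|R|$ by a function of the scale, and show that a nearly extremal rectangle has only short gaps. Constants $C_1,C_2,C_3$ depend only on $\beta$.

\emph{Step 1: the weight.} Put $\kappa=(1-\beta)/2$ and $b(t)=t/\sigma(t)$. By \eqref{eq:scale}, $b$ is nondecreasing and $b(\theta t)\ge\theta^\kappa b(t)$ for $\theta\le1$. Fix $0<\eps<\sigma(\kappa)$, and for $h\in(0,1]$ define
\[
\delta(h)\coloneqq\frac{w(\eps h)}{h}=\eps\,b(w(\eps h)).
\]
This function is continuous and nondecreasing, with $\delta(1)<\kappa$. Since $\eps h\le\sigma(1)h\le\sigma(h)$, we have $w(\eps h)\le h$, and thus $\delta(h)\le\eps b(h)$. By \eqref{eq:div2}, $\int_0^1\delta(t)\,\d t/t=\infty$. Hence there is a largest $h_0\in(0,1)$ with $\kappa\big(1-\int_{h_0}^1\delta(t)\,\d t/t\big)=\delta(h_0)$. Define
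\[
Y(h)\coloneqq1-\int_h^1\delta(t)\frac{\d t}{t}\quad(h_0\le h\le1),\qquad Y(h)\coloneqq Y(h_0)\Big(\frac h{h_0}\Big)^\kappa\quad(0<h<h_0).
\]
Then $Y$ is increasing and $0<Y\le1$. For $t>h_0$ we have $tY'(t)=\delta(t)\le\kappa Y(t)$. For $t<h_0$ we have $tY'(t)=\kappa Y(t)\le\delta(h_0)$. Consequently, for $h>h_0$ and $0<\theta\le1$,
\begin{equation}\label{eq:Y}
Y(\theta h)\ge Y(h)-\delta(h)\log(1/\theta),\qquad Y(\theta h)\ge\theta^\kappa Y(h).
\end{equation}
For $h\le h_0$,
\begin{equation}\label{eq:Ysmall}
\frac{Y(h)}{b(h)}\le\frac{Y(h_0)}{b(h_0)}=\frac{\delta(h_0)}{\kappa\,b(h_0)}\le\frac\eps\kappa.
\end{equation}

\emph{Step 2: an extremal rectangle.} Let $h(R)$ be the length of the shorter side of $R$, and put
\[
q(R)\coloneqq\frac{\nu(R)}{|R|}\,Y(h(R))^2,\qquad M\coloneqq\sup_{R\subset B}q(R).
\]
Every rectangle can be cut into fat rectangles with the same shorter side, so the supremum may be restricted to fat rectangles. If $R$ is fat and $h=h(R)$, then $\Gamma_Z(R)\le4h\,\omega(2h)\le8\sigma(h)^2$. Hence $q(R)\le8K(Y(h)/b(h))^2$. With \eqref{eq:Ysmall}, this shows that $M<\infty$, and that $q(R)\le8K\eps^2/\kappa^2$ when $h\le h_0$.

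We claim that
\begin{equation}\label{eq:M}
M\le C_3K\eps^2.
\end{equation}
We may assume $M>0$. Choose a fat $R=I\times J$ with $q(R)\ge(1-\delta(h_0))M\ge M/2$. If $h\coloneqq h(R)\le h_0$, the claim follows from the preceding bound. So let $h>h_0$, and put $\tau=\delta(h)/Y(h)$. Note that $\tau\ge\delta(h_0)$, so $q(R)\ge(1-\tau)M$.

\emph{Step 3: its gaps are short.} Remove the $m$ longest gaps from $I$, and let their total length be $g|I|$. Apart from single points, there remain at most $m+1$ intervals, of lengths $\theta_k|I|$ with $\sum_k\theta_k=1-g$. Cut $R$ accordingly into vertical strips. The strips over the gaps have $\nu\le0$. The $k$th remaining strip has shorter side at least $\theta_kh$, so its $\nu$-value is at most $M\theta_k|R|/Y(\theta_kh)^2$. Therefore
\[
1-\tau\le\sum_k\theta_kr_k,\qquad r_k\coloneqq\Big(\frac{Y(h)}{Y(\theta_kh)}\Big)^2.
\]
If $\tau\log(1/\theta_k)\le1/2$, the first inequality in \eqref{eq:Y} gives
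\[
r_k\le\big(1-\tau\log(1/\theta_k)\big)^{-2}\le1+6\tau\log(1/\theta_k).
\]
Otherwise the second gives $\theta_kr_k\le\theta_k^\beta\le e^{-\beta/(2\tau)}$. The $\theta_k$ and $g$ form a probability vector with at most $m+2$ entries, so $\sum_k\theta_k\log(1/\theta_k)\le\log(m+2)$. It follows that
\[
g\le\tau+6\tau\log(m+2)+(m+1)e^{-\beta/(2\tau)}.
\]
If $m+1\le e^{\beta/(4\tau)}$, the last term is at most $e^{-\beta/(4\tau)}\le4\tau/\beta$. If not, then $g\le1\le(4\tau/\beta)\log(m+1)$. In both cases $g\le C_1\tau\log(m+2)$, where $C_1=7+4/\beta$.

Since $|I|\le2h$ and $h\tau=w(\eps h)/Y(h)$, the length $\ell_m$ of the $m$th longest gap satisfies
\[
\ell_m\le\frac{g|I|}m\le\lambda_m\,\frac{4C_1}{Y(h)}\,w(\eps h),\qquad\lambda_m\coloneqq\frac{\log(m+2)}{2m}\le1.
\]
Both inequalities in \eqref{eq:scale} now give
\[
\sigma(\ell_m)^2\le\lambda_m^{1+\beta}\,\frac{16C_1^2}{Y(h)^2}\,\eps^2h^2.
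\]
The gaps in $J$ satisfy the same bound, and $\sum_m\lambda_m^{1+\beta}<\infty$. Hence $\nu(R)\le K\Gamma_Z(R)\le C_2K\eps^2h^2/Y(h)^2$. As $|R|\ge h^2$, we get $M/2\le q(R)\le C_2K\eps^2$. This proves \eqref{eq:M}.

\emph{Step 4: the limit.} Fix a rectangle $R\subset B$ and let $\eps\downarrow0$. Since $\delta\le w(\eps)\to0$, we eventually have $h_0<h(R)$, and $Y(h(R))\to1$. By \eqref{eq:M}, $\nu(R)\le C_3K\eps^2|R|/Y(h(R))^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} Item (2)]
Fix a section, and let $f$ be integrable on $[0,1]^2$ with $\Lambda\le f$ almost everywhere. We first prove that the additive function
\[
\mu(R)\coloneqq\Box W(R)-\iint_Rf
\]
is nonpositive. Call a point of $[0,1]^2$ \emph{good} if $\mu\le0$ on all rectangles in some relative neighborhood of it. Let $E$ be the closed set of points that are not good. Then
\begin{equation}\label{eq:good}
\mu(R)\le0\quad\text{whenever the interior of $R$ misses $E$.}
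\end{equation}
Indeed, for a rectangle contained in the interior of $R$, this follows from compactness and a fine subdivision. Since $W$ is separately continuous, $\mu$ is continuous in each of the four coordinates of a rectangle separately. Moving the sides out to those of $R$, one at a time, gives \eqref{eq:good}. It thus suffices to show that $E$ is empty.

Suppose not. By Baire's theorem, there are $n\ge1$, a point $e\in E$, and a rectangle $B$ that is a relative neighborhood of $e$, such that $Z\coloneqq E\cap B\subset Z_n$. We claim that every fat $R\subset B$ meeting $Z$ satisfies
\begin{equation}\label{eq:local}
\mu(R)\le\iint_{R\setminus Z}(|f|+14n).
\end{equation}
In the case of (H.\ref{H2}), let $R'$ be as in Lemma \ref{lem:LM}(1), and cut $R$ along the lines containing the sides of $R'$. All cells other than $R'$ have interiors missing $E$. So $\mu(R)\le\mu(R')$ by \eqref{eq:good}, where $\mu(R')=0$ if $R'$ is degenerate. Lemma \ref{lem:LM}(1) and $\Lambda\le f$ then give \eqref{eq:local}.

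In the case of (H.\ref{H3}), put $\nu(R)=\mu(R)-\iint_{R\setminus Z}(|f|+14n)$. This function is additive, and by \eqref{eq:good} it is nonpositive when the interior of $R\subset B$ misses $Z$. By Lemma \ref{lem:LM}(2), $\nu(R)\le2K\Gamma_Z(R)$ when $R$ meets $Z$. Lemma \ref{lem:gap} gives $\nu\le0$, which is \eqref{eq:local}.

Now cut an arbitrary rectangle $R\subset B$ into fat cells of diameter at most $\eta$. Apply \eqref{eq:good} to the cells missing $Z$, and \eqref{eq:local} to the others. This gives
\[
\mu(R)\le\iint_{R\cap\{0<\operatorname{dist}(\cdot,Z)\le\eta\}}(|f|+14n),
\]
and the right-hand side tends to $0$ with $\eta$. Thus $e$ is good, a contradiction. Hence $\mu\le0$.

If $\Lambda^+$ is integrable, take $f=\max(\Lambda,-k)$ and let $k\to\infty$. We obtain $\Box W(R)\le\iint_R\Lambda$ for all $R$, so $\Lambda$ is integrable. Applying the result to $(-u,-v)$ gives \eqref{eq:green}. The case of an integrable $\Lambda^-$ is symmetric.

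To prove \eqref{eq:decomp}, put $D_iF(\phi)=F(\phi)-F(z_i,\phi_{-i})$ for $F:\pi^{(N)}\to\sR$. These operators commute, and $\Phi(\phi)=\sum_k(D_kV_k)(\phi^{(k)})$. The terms with $k<i$ do not depend on $\phi_i$, so
\[
D_i\Phi(\phi)=(D_iV_i)(\phi^{(i)})+\sum_{j>i}(D_iD_jV_j)(\phi^{(j)}).
\]
Telescoping gives $D_iV_i(\phi)=(D_iV_i)(\phi^{(i)})+\sum_{j>i}(D_iD_jV_i)(\phi^{(j)})$. Subtracting,
\begin{equation}\label{eq:tele}
V_i(\phi)-\Phi(\phi)-U_i(\phi_{-i})=\sum_{j>i}\big(D_iD_j(V_i-V_j)\big)(\phi^{(j)}).
\end{equation}
The $j$th term is $\Box W([0,1]^2)$ for the section given by $i$, $j$ and $\phi^{(j)}$. Hence \eqref{eq:green} yields \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} Item (1)]
If all asymmetries vanish almost everywhere, then \eqref{eq:decomp} shows that $\Phi$ is a potential function.

Conversely, let $\Psi$ be a potential function, and fix a section. Since $V_i-\Psi$ does not depend on $\phi_i$ and $V_j-\Psi$ does not depend on $\phi_j$, we have $\Box W\equiv0$. We claim that, for every $n$ and every square $R$,
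\begin{equation}\label{eq:conv}
\Big|\iint_{Z_n\cap R}\Lambda\Big|\le14n\,|R\setminus Z_n|.
\end{equation}
In the case of (H.\ref{H2}), this is Lemma \ref{lem:LM}(1). In the case of (H.\ref{H3}), Lemma \ref{lem:LM}(2) shows that both functions $\nu(R)=\pm\iint_{Z_n\cap R}\Lambda-2n|R\setminus Z_n|$ satisfy the hypotheses of Lemma \ref{lem:gap} with $Z=Z_n$, and \eqref{eq:conv} follows.

Divide \eqref{eq:conv} by $|R|$ and shrink $R$ to its center. Lebesgue's differentiation theorem gives $\Lambda=0$ almost everywhere on $Z_n$, and these sets cover the square. The statement on MPGs follows by applying Item (1) to each initial state.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

\begin{proof}[Proof of Theorem \ref{thm:linear} Item (1)]
Fix a section. By \cite[Lemma 4.1]{GZ}, $u$ and $v$ are differentiable in each variable, and
\[
P(x,y)=\frac{\delta V_i}{\delta\phi_i}(\phi^{x,y};\phi_i-z_i),\qquad Q(x,y)=\frac{\delta V_j}{\delta\phi_j}(\phi^{x,y};\phi_j-z_j).
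\]
Both first-order derivatives have linear derivatives with respect to $\pi_i$ and to $\pi_j$. By the same lemma, $P$ and $Q$ are differentiable in each variable at every point, and $\Lambda^\phi_{ij}(x,y)=L_{ij}(\phi^{x,y},\phi)$. So (H.\ref{H1}) and (H.\ref{H2}) hold, and Theorem \ref{thm:main} applies. Under (S), bilinearity gives $L_{ij}\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear} Item (2)]
We smooth the remainder in \eqref{eq:decomp}, and then apply the radial construction of \cite{GZ,GLZ} to it. Fix $\phi$. For $\eps\in[0,1]^N$ put $\psi^\eps=z+\eps\cdot(\phi-z)$ and
\[
v_i(\eps)\coloneqq V_i(\psi^\eps)-\Phi(\psi^\eps)-U_i(\psi^\eps_{-i}),\qquad A_{ij}(\eps)\coloneqq L_{ij}(\psi^\eps,\phi).
\]
The maps $\eps\mapsto V_i(\psi^\eps)$ and their derivatives in $\eps_i$ are separately continuous, hence Borel. So the $v_i$ are Borel, and the $A_{ij}$ are Borel as limits of difference quotients. By \eqref{eq:decomp}, $|v_i|\le N\alpha$. The functions $U_i$ and $U_j$ have zero increment over rectangles in the coordinates $(\eps_i,\eps_j)$. Thus, by \eqref{eq:green}, $\Box(v_i-v_j)=\iint A_{ij}$ on every such rectangle, for all values of the other coordinates.

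Let $c:\sR^N\to[0,1]^N$ be the coordinatewise truncation. The same identity holds on $\sR^N$ for $(v_i-v_j)\circ c$ and
\[
\bar A_{ij}(\xi)\coloneqq A_{ij}(c(\xi))\,1_{\{\xi_i,\xi_j\in(0,1)\}}.
\]
For $\eta\in(0,1]$, let $\rho$ be a smooth probability density supported in $[-\eta,\eta]^N$. With $\one=(1,\dots,1)$, define
\[
\hat v_i(\eps)\coloneqq\big(\rho*(v_i\circ c)\big)\big((1+2\eta)\eps-\eta\one\big).
\]
These functions are smooth, and $\hat v_i(\one)=v_i(\one)$. On the face $\{\eps_k=0\}$, none of them depends on $\phi_k$. By Fubini's theorem, $\p_i\p_j\big(\rho*((v_i-v_j)\circ c)\big)=\rho*\bar A_{ij}$. Hence
\[
\sum_{j\ne i}|\p_i\p_j(\hat v_i-\hat v_j)|\le\alpha_\eta\coloneqq(1+2\eta)^2\alpha.
\]

Put $p^\phi(\eps)=\int_0^1\sum_j\eps_j(\p_j\hat v_j)(r\eps)\,\d r$. Using $\p_i\hat v_i(\eps)=\int_0^1\frac{\d}{\d r}\big[r(\p_i\hat v_i)(r\eps)\big]\d r$, we find
\[
|\p_i(\hat v_i-p^\phi)(\eps)|=\Big|\int_0^1r\sum_{j\ne i}\eps_j\,\p_i\p_j(\hat v_i-\hat v_j)(r\eps)\,\d r\Big|\le\frac{\alpha_\eta}2.
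\]
So $(\hat v_i-p^\phi)(\one)$ is within $\alpha_\eta/2$ of the value of $\hat v_i-p^\phi$ at the vertex with $\eps_i=0$ and all other coordinates equal to $1$. That value does not depend on $\phi_i$, because on the face $\{\eps_i=0\}$ the formula for $p^\phi$ involves only derivatives along the face. Since $\hat v_i(\one)=V_i(\phi)-\Phi(\phi)-U_i(\phi_{-i})$, the map $\Phi_\eta(\phi)\coloneqq\Phi(\phi)+p^\phi(\one)$ is an $\alpha_\eta$-potential function.

Finally, changing one policy at a time gives $|\Phi_\eta(\phi)-\Phi_\eta(z)-\Phi(\phi)|\le N\alpha_\eta$. By Tychonoff's theorem, $\Phi_\eta-\Phi_\eta(z)$ has a cluster point for pointwise convergence as $\eta\downarrow0$. It is an $\alpha$-potential function.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Theorem \ref{thm:main} shows that (1) implies (2). Suppose that \eqref{eq:div} fails. By \eqref{eq:div2}, there is an integer $m$ such that the numbers $w_k\coloneqq w(2^{-k-m})$ satisfy $\sum_{k\ge1}2^{k-1}w_k<1$. Note that $4^{-k}=4^mw_k\,\omega(w_k)$. Below, $C$ denotes constants independent of $k$.

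Start with $[0,1]$. At stage $k\ge1$, remove a central open interval of length $w_k$ from each of the $2^{k-1}$ remaining intervals. This is possible by the choice of $m$. Let $F_0=0$. For $k\ge1$, let $F_k$ be the smooth nondecreasing function with $F_k(0)=0$ that rises by $2^{1-k}$ inside each interval removed at stage $k$, following a rescaled copy of one fixed smooth step, and is locally constant elsewhere. Then $F_k(1)=1$, the sets $\{F_k'\ne0\}$ are pairwise disjoint, and
\[
|F_k'|\le C\,2^{-k}/w_k,\qquad|F_k''|\le C\,2^{-k}/w_k^2,\qquad|F_{k+1}-F_k|\le2^{1-k}.
\]
The last bound holds because $F_k$ and $F_{k+1}$ both rise by $2^{1-k}$ on each interval present before stage $k$, and are constant between these intervals. So $F_k$ converges uniformly to a function $F$ with $F(0)=0$ and $F(1)=1$.

Define continuous costs on $[0,1]^2$ by
\[
V_1(x,y)=\sum_{k\ge1}F_k(x)\,(F_{k+1}-F_k)(y),\qquad V_2(x,y)=-\sum_{k\ge1}(F_k-F_{k-1})(x)\,F_k(y),
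\]
and consider the series
\[
P(x,y)=\sum_{k\ge1}F_k'(x)\,(F_{k+1}-F_k)(y),\qquad Q(x,y)=-\sum_{k\ge1}(F_k-F_{k-1})(x)\,F_k'(y).
\]
The $k$th term of $P$ is bounded by $C4^{-k}/w_k\le C\omega(w_k)$, which tends to $0$. For each $x$, at most one term is nonzero. Hence the series converges uniformly, and $P=\p_xV_1$.

The $k$th term has Lipschitz constant at most $C\omega(w_k)/w_k$ in $x$. Its increment between $x$ and $x'$ is therefore at most
\[
C\omega(w_k)\min\big(1,|x'-x|/w_k\big)\le C\omega(|x'-x|),
\]
since $\omega$ is increasing and $\omega(t)/t$ is nonincreasing. At most two terms contribute, so $|P(x',y)-P(x,y)|\le C\omega(|x'-x|)$. In the same way, $Q=\p_yV_2$ and $|Q(x,y')-Q(x,y)|\le C\omega(|y'-y|)$.

Each of $P(x,\cdot)$ and $Q(\cdot,y)$ consists of at most one smooth term. Since $F_0=0$, at every point
\[
\p_yP(x,y)=\sum_{k\ge1}F_k'(x)F_{k+1}'(y)-\sum_{k\ge1}F_k'(x)F_k'(y)=\p_xQ(x,y).
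\]
With $z=0$, the sections are obtained by the substitutions $(x,y)\mapsto(\phi_1x,\phi_2y)$, where $\phi_1,\phi_2\in[0,1]$. So (H.\ref{H1}) and (H.\ref{H3}) hold, and all asymmetries vanish identically.

On the other hand,
\[
(V_1-V_2)(x,y)=\sum_{k\ge1}\big(F_k(x)F_{k+1}(y)-F_{k-1}(x)F_k(y)\big)=F(x)F(y).
\]
Thus $\Box(V_1-V_2)([0,1]^2)=1$, and the game has no potential function.
\end{proof}

\end{document}
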